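# Exact recovery by hard clustering from a cold start in the two-block node-attributed Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard clustering repeatedly moves each node of a network to the block that best explains its edges and attributes. In sparse networks, its known guarantees start from labels that are already well correlated with the truth. This work shows that a far weaker start suffices when labels are updated one at a time. We consider two equally likely blocks, homogeneous interactions and known distributions. Attributes are arbitrary. Edges may be weighted, provided each carries vanishing information and has a light-tailed log-likelihood ratio. Let $\Lambda^2\to\infty$ be the signal-to-noise ratio of the network. We determine the limiting overlap after one sweep and find a sharp transition at initial overlap $e^{-\gamma\Lambda}$, where $\gamma=0.728\ldots$ Consequently, coordinate ascent from uniformly random labels recovers every label when $\Lambda\ge0.69\log n$. This covers graphs of average degree $O(\log^2n)$, whereas earlier analyses of local search need degree at least of order $\sqrt n$. At logarithmic degree, attributes of strength $e^{-c\sqrt{\log n}}$ suffice for the same algorithm to reach the Chernoff–Hellinger threshold. Without attributes, it reaches that threshold from random labels after a mini-batch warm-up made only of hard assignments.

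## 1 Introduction

A simple way to detect communities is to guess a partition and improve it node by node. Dreveton, Fernandes and Figueiredo [12] develop this approach for the node-attributed Stochastic Block Model (SBM). They express the threshold for exact recovery through a Chernoff–Hellinger divergence, and propose a Bregman hard clustering algorithm which they compare with this threshold numerically. They give no guarantee for the algorithm. They stress the importance of its initialisation, which they compute from eigenvectors.

The theory of related algorithms has the same dependence. A spectral method finds the communities approximately, and hard clustering corrects the remaining errors. This leaves open whether hard clustering can find the communities of a sparse network by itself.

There are two obstacles. A random labelling has overlap of order $n^{-1/2}$ with the truth, far below the error of a Gaussian approximation to the neighbourhood of a node. Moreover, the algorithm reads each edge from both endpoints, so it soon starts fitting the noise.

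This work overcomes both obstacles for two symmetric blocks, when each new label takes effect immediately. The overlap then compounds during the first sweep. If $\eta$ is the order of the initial overlap, that sweep finds the communities when, to first order,
$$\gamma\Lambda>\log(1/\eta),$$
and fails to find them when the inequality is reversed.

Taking $\eta=n^{-1/2}$ gives a guarantee for uniformly random labels, within a logarithmic factor of the signal-to-noise ratio that exact recovery requires. The inequality also gives attributes a new role. To move the threshold of [12], their divergence must be of order $\log n$. To start the algorithm at logarithmic degree, they may be weaker than every negative power of $\log n$.

Section 2 reviews related work. Section 3 presents the model, the algorithm and the main theorems. Section 4 treats logarithmic degree without attributes, and Section 5 concludes. The proofs are in the appendices.

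**Notations.** The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. We write whp for "with probability $1-o(1)$". For two distributions and $t\in(0,1)$, let $C_t(P,Q)=-\log\int P^{1-t}Q^t$.

## 2 Related work

### 2.1 Exact recovery in SBM with edge weights and node attributes

The threshold for two symmetric blocks was found in [1, 17], and the Chernoff–Hellinger divergence was introduced in [3]. Gaussian attributes are treated in [2, 8], and general weights and attributes in [12]. The converse in [12] is stated under a strict concavity condition, and [5] refines it for certain attribute distributions. We use the divergence of [12] as a sufficient condition. Our question is which algorithms attain it.

### 2.2 Iterative algorithms and their initialisation

Guarantees for pseudo-likelihood [4], the projected power method [19] and iterative clustering with attributes [8] assume an informative initial partition. The recent optimality results [16, 20] also use spectral information. Random initialisation has been studied for the soft updates of variational inference [18]. Vanishing side information is known to break the symmetry for belief propagation [15].

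The closest works concern local search for the planted bisection, with edge probabilities $p>q$:

- Jerrum and Sorkin [14] analyse the Metropolis algorithm for $p-q\ge n^{-1/6+\epsilon}$.
- Condon and Karp [11] analyse a greedy augmentation algorithm for $p-q\ge n^{-1/2+\epsilon}$.
- Up to logarithmic factors, Carson and Impagliazzo [9] reach $p-q\ge n^{-1/2}$ with one hill-climbing procedure, and $p-q\ge n^{-1/4}$ with generic randomised hill-climbing.
- Cohen-Addad et al. [10] analyse Louvain-type moves from a random partition for $(p-q)/\sqrt p\ge n^{-1/6+\epsilon}$.

Their move rules differ from ours in detail, and all these conditions force the average degree to be at least of order $\sqrt n$.

The idea that successive greedy choices reinforce a chance imbalance is already present in [9, 11]. We establish this reinforcement in sparse and weighted networks and compute its exact rate. Conditioning on past decisions, and the resulting reaction term, are familiar from Gaussian spin glasses [7]. Our proof replaces Gaussian conditioning by martingales of densities and the Hoeffding decomposition [13].

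## 3 Model and exact recovery from a cold start

### 3.1 Model definition

The labels $z_1,\dots,z_n$ are independent and uniform on $\{\pm1\}$. Given $z$, the interactions $X_{ij}=X_{ji}$ and the attributes $Y_i$ are independent, with
$$X_{ij}\sim f_{z_iz_j},\qquad Y_i\sim h_{z_i}.$$
The distributions $f_\pm,h_\pm$ live on arbitrary measurable spaces and may depend on $n$. We say that there are *no attributes* if $h_+=h_-$.

The *overlap* of $\sigma\in\{\pm1\}^n$ is $m(\sigma)=n^{-1}\sum_iz_i\sigma_i$. *Exact recovery* means that the output is $z$ or $-z$ whp. In this model, the divergence of [12] is
$$I=\sup_{0<t<1}\Big\{\tfrac12C_t(f_+,f_-)+\tfrac12C_t(f_-,f_+)+\tfrac1nC_t(h_+,h_-)\Big\},$$
and the threshold is $nI=\log n$. Define
$$f=\frac{f_++f_-}2,\qquad w=\log\frac{f_+}{f_-},\qquad v=\log\frac{h_+}{h_-},\qquad D=2C_{1/2}(f_+,f_-).$$

**Assumption 1.** We have $D\to0$, $nD\to\infty$, and $\int w^2e^{t|w|}\,df=O(D)$ for every fixed $t>0$.

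The last condition holds whenever $w$ is uniformly bounded. It also holds for Gaussian weights with a vanishing difference of means. For sparse zero-inflated models with edge probabilities in a fixed ratio, it holds for fixed Poisson weights and fixed equal-variance Gaussian weights.

The *signal-to-noise ratio* is $\Lambda^2$, where
$$\Lambda=\frac{\sqrt n\,\big(\int w\,df_+-\int w\,df_-\big)}{2\sqrt{\operatorname{Var}_fw}}.$$
Under Assumption 1, $\Lambda^2$ is of order $nD$.

### 3.2 Sequential hard clustering

Fix a centring constant $\kappa=\int w\,df+o(\sqrt{D/n})$.

> **Algorithm 1: Sequential hard clustering.**
>
> 1. Set $\sigma_i=+1$ if $v(Y_i)$ is above the median of its marginal distribution, and $\sigma_i=-1$ if it is below. Break ties independently at random, so that $\mathbb P(\sigma_i=1)=1/2$.
> 2. *Sweep:* for $i=1,\dots,n$ in turn, set
> $$\sigma_i\leftarrow\operatorname{sign}\Big(\sum_{j\ne i}\big(w(X_{ij})-\kappa\big)\sigma_j+v(Y_i)\Big),\tag{1}$$
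> keeping the current label in case of a tie.
> 3. Repeat step 2 until no label changes.

Without attributes, step 1 draws uniformly random labels. Step 2 is coordinate ascent on
$$\log\mathbb P(X,Y\mid\sigma)-\tfrac\kappa4\Big(\sum_i\sigma_i\Big)^2,$$
which equals the log-likelihood on balanced labellings. It is thus a form of iterated conditional modes [6].

For exponential families, $w$ and $v$ are differences of Bregman divergences, as in [12]. Unlike the algorithm there, ours updates labels in place, centres the edge score, and keeps the parameters fixed. It also gives each edge its full weight in the conditional likelihood.

Let $\sigma^0$ be the initial labelling, and put
$$\mu=\mathbb E[z_1\sigma_1^0],\qquad\eta=\mu+n^{-1/2}.$$
The number $\mu$ measures the strength of the attributes, since
$$\tfrac12\operatorname{TV}(h_+,h_-)\le\mu\le\operatorname{TV}(h_+,h_-).\tag{2}$$
Indeed, the centred variable $Z=\mathbb E[z_1\mid Y_1]$ satisfies $\mathbb E|Z|=\operatorname{TV}(h_+,h_-)$ and $\mu=\mathbb E|Z-\operatorname{med}Z|\ge|\operatorname{med}Z|$.

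### 3.3 Main results

Define
$$S(\theta)=\sqrt{\frac\pi2}\int_0^\theta e^{x^2/2}\,dx,$$
and let $\gamma=0.728\ldots$ be the solution of $S(\gamma)=1$.

**Theorem 1.** *Suppose that Assumption 1 holds, $\mu\to0$, and $\Lambda^{-1}\log(1/\eta)\to\theta\in[0,\infty]$. The labelling $\sigma^1$ obtained after the first sweep satisfies*
$$|m(\sigma^1)|\longrightarrow\max\{0,\,1-S(\theta)\}\quad\text{in probability}.$$
*In particular, the limit is positive if and only if $\theta<\gamma$.*

**Theorem 2.** *Suppose that Assumption 1 holds, that there are no attributes or $\mu\sqrt n\to\infty$, and that*
$$\limsup_{n\to\infty}\frac{\log(1/\eta)}{\Lambda}<\gamma.\tag{3}$$
*Then the following holds for Algorithm 1:*

*(i) after two sweeps, whp only $o(n)$ nodes are misclassified, up to a global sign;*

*(ii) if $\liminf nI/\log n>1$, whp it stops after $O(\log n)$ sweeps and recovers $z$ exactly, up to a global sign.*

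Without attributes, (3) holds when $\Lambda\ge0.69\log n$.

The proofs are given in Appendices A–C. Here is the mechanism. After a fraction $t$ of the first sweep, the normalised score in (1) is approximately
$$\Lambda mz_i+b(t)\sigma_i^0+\mathcal N(0,1).$$
The reaction term $b(t)\sigma_i^0$ appears because earlier nodes have adapted to the initial label of $i$. While $\Lambda m$ is small,
$$b'=2\varphi(b),\qquad m'=2\varphi(b)\,\Lambda m.$$
Hence $m(t)\approx m(0)e^{\Lambda b(t)}$, with $b=S^{-1}$. The signal overtakes the noise at time $S(\theta)$, and almost every later assignment is correct. The main work is to prove the second equation with a small *relative* error when $m$ is as small as $n^{-1/2}$.

**Remark 1.** The attributes can be used for initialisation only. Let $\sigma^0_i$ be a common, possibly randomised, function of $Y_i$, with $\mathbb P(\sigma_i^0=1)=1/2$ and $\mu\ge0$. Drop $v$ from (1). Both theorems then hold, with $I$ computed without attributes and with no condition on $\mu\sqrt n$. The proofs cover this variant.

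**Example 1 (Binary SBM with no attributes).** Let $f_+=\operatorname{Ber}(p)$, $f_-=\operatorname{Ber}(q)$ and $\rho=(p+q)/2$. Suppose that $p/q>1$ is bounded, $p$ is bounded away from 1, and $(p-q)^2/p\to0$. The update is
$$\sigma_i\leftarrow\operatorname{sign}\sum_{j\ne i}(X_{ij}-\rho)\sigma_j.$$
From uniformly random labels, it achieves exact recovery whenever
$$(p-q)\sqrt{\frac n{\rho(1-\rho)}}\ \ge\ 1.38\log n.$$
For a fixed ratio $p/q$, an average degree of $C\log^2n$ suffices.

No parameter needs to be known here. The empirical edge density satisfies $\sqrt{\hat\rho}=\sqrt\rho+O_{\mathbb P}(1/n)$. Rounding $\sqrt{\hat\rho}$ down to a multiple of $n^{-3/4}$ gives whp one of two deterministic values. Both yield admissible centring constants.

**Example 2 (Binary SBM with weak Gaussian attributes).** Let $p=\alpha\log n/n$ and $q=\beta\log n/n$, with constants $\alpha>\beta>0$. Let $h_\pm=\mathcal N(\pm a_n,1)$ with $a_n\to0$. Algorithm 1 achieves exact recovery whenever $(\sqrt\alpha-\sqrt\beta)^2>2$, provided that
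$$a_n\ge e^{-c\sqrt{\log n}}\quad\text{for some }c<\frac{\gamma(\alpha-\beta)}{\sqrt{2(\alpha+\beta)}}.$$
On their own, these attributes classify only a fraction $1/2+o(1)$ of the nodes correctly.

**Example 3 (Semi-supervised clustering).** In the same network, reveal each label independently with probability $a_n$. Then $\mu=a_n$, and the conclusion of Example 2 holds under the same condition on $a_n$.

## 4 Mini-batch hard clustering without attributes

Without attributes, Theorem 2 leaves a gap between $\Lambda^2\asymp\log n$ and $\Lambda^2\asymp\log^2n$. We close it with a warm-up in which each assignment reads only part of the network. Amplification through successive batches goes back to [11]. The schedule below reuses the nodes many times without reusing an edge.

> **Algorithm 2: Hard clustering with a mini-batch warm-up.**
>
> 1. Draw uniformly random labels. Choose a prime $L\in[3\sqrt{\log n},6\sqrt{\log n}]$. Form disjoint batches of $N=\lfloor n/L\rfloor$ nodes, indexed by $\mathbb Z/L\mathbb Z$.
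> 2. Starting from batch 0, take $L$ steps of size 1, then $L$ steps of size 2, and so on up to size $(L-1)/2$. On moving from batch $B$ to batch $B'$, set
> $$\sigma_i\leftarrow\operatorname{sign}\sum_{j\in B}\big(w(X_{ij})-\kappa\big)\sigma_j\quad\text{for all }i\in B',$$
> with $\operatorname{sign}0=+1$.
> 3. Run steps 2 and 3 of Algorithm 1.

**Theorem 3.** *Suppose that Assumption 1 holds, there are no attributes, and $\liminf nI/\log n>1$. Then Algorithm 2 achieves exact recovery, whp with $O(\log n)$ sweeps.*

The proof is in Appendix D. If $\mu\to0$, the attributes contribute $o(1)$ to $nI$ and can be discarded, so Theorem 3 applies. If $\mu$ is bounded below, Theorem 2 applies. In either case, hard assignments alone attain the threshold under Assumption 1.

## 5 Conclusion

For two symmetric blocks, this work determined when one sweep of hard clustering finds the communities. It derived exact recovery from random labels at polylogarithmic degree. It also reached the Chernoff–Hellinger threshold, using either very weak attributes or a mini-batch warm-up.

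The negative part of Theorem 1 concerns the first sweep only. We do not know whether later sweeps of Algorithm 1 succeed from random labels at logarithmic degree. More than two blocks, and re-estimation of the parameters during the run, are not covered.

## A Response of a hard assignment to a weak signal

Appendix A studies a single assignment. Appendix B follows the first sweep, Appendix C proves convergence from a constant overlap, and Appendix D analyses the warm-up.

### A.1 Preliminaries

Inner products and norms are those of $L^2(f)$ and its tensor powers. For a function $\Psi$ of one or several interactions, $\Psi^\circ$ is obtained by centring it under $f$ in each variable.

Write $f_\pm=(1\pm r)f$. Then $r=\tanh(w/2)$, $|r|\le1$ and $\langle r,1\rangle=0$. From $e^{-D/2}=\int\sqrt{1-r^2}\,df$ we get $\|r\|^2\asymp D$. Since $wr\ge2r^2$ and $|w-2r|\le w^2$, Assumption 1 and Cauchy–Schwarz give
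$$\langle w,r\rangle\asymp D,\qquad\operatorname{Var}_fw\asymp D,\qquad\kappa=O(D).$$
Thus $\Lambda\asymp\sqrt{nD}$, so that $\Lambda\to\infty$ and $\Lambda=o(\sqrt n)$.

Normalise the scores as $W=(w-\kappa)/\sqrt{n\operatorname{Var}_fw}$ and $V=v/\sqrt{n\operatorname{Var}_fw}$. For each fixed $k\ge3$,
$$\begin{gathered}\langle W,1\rangle=o(1/n),\qquad\langle W,r\rangle=\Lambda/n,\qquad n\|W\|^2\to1,\\ n\int|W|^kdf=O(\Lambda^{2-k}),\qquad\|r\|=O(\Lambda/\sqrt n).\end{gathered}\tag{4}$$

Call a sum of independent variables *rich* if, for each pair of signs $(s,\zeta)$, at least $cn$ summands have the law of $sW(x)$ with $x\sim f_\zeta$. Here $c>0$ is a fixed constant.

**Lemma 1.** *Let $T$ be rich, $g$ bounded, $\ell\le3$, and $s_1,\dots,s_\ell$ signs. The function $\Psi(x_1,\dots,x_\ell)=\mathbb E\,g\big(T+\sum_is_iW(x_i)\big)$ satisfies*
$$\|\Psi^\circ\|^2\le Cn^{-\ell}\sup_y\mathbb E\,g(T+y)^2.$$

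*Proof.* Fix signs $\zeta_i$ and draw the $x_i\sim f_{\zeta_i}$ independently. Consider the Hoeffding decomposition of $g(T+\sum_is_iW(x_i))$ into orthogonal components indexed by sets of variables. The component indexed by $\{x_1,\dots,x_\ell\}$ is $\Psi$, centred in each $x_i$ under $f_{\zeta_i}$. By richness and symmetry, at least $n^\ell/C$ components have the same norm. This proves the bound when centring and norm are taken under $\bigotimes_if_{\zeta_i}$.

For a function $\psi$ of one variable,
$$\operatorname{Var}_f\psi=\tfrac12\big(\operatorname{Var}_{f_+}\psi+\operatorname{Var}_{f_-}\psi\big)+\langle\psi,r\rangle^2.$$
The last term is at most $\|r\|^2\operatorname{Var}_f\psi$. Hence $\operatorname{Var}_f\le\operatorname{Var}_{f_+}+\operatorname{Var}_{f_-}$ for large $n$. Applying this inequality in each variable in turn ends the proof. ∎

### A.2 Comparing the two blocks

Consider $n-O(1)$ indices $j$, each with two signs $(z_j,\sigma_j)$. Under hypothesis $\zeta\in\{\pm1\}$, let the $x_j$ be independent with densities
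$$p_j^\zeta=1+\zeta z_jr+e_j^\zeta$$
with respect to $f$. Assume the following.

- **(a)** $\sum_jz_j=o(n)$ and $\sum_j\|e_j^\pm\|^2=O(1)$.
- **(b)** For each of the four values of $(z_j,\sigma_j)$, at least $cn$ indices have $e_j^\pm=0$.

Let $T^\zeta=\sum_j\sigma_jW(x_j)$ under hypothesis $\zeta$, and define
$$\delta=\frac\Lambda n\sum_jz_j\sigma_j,\qquad\nu=\frac\Lambda n\Big|\sum_jz_j\Big|,\qquad b^\zeta=\sum_j\sigma_j\langle W,e_j^\zeta\rangle,$$
$$u=\frac1{\sqrt n}\max_s\Big\|\sum_{j:\sigma_j=s}(e_j^+-e_j^-)\Big\|.$$
Let $g$ be the indicator of $(y,\infty)$ or $[y,\infty)$. For a sign $a$, put $\Psi^\zeta(x)=\mathbb E\,g(T^\zeta+aW(x))$.

**Lemma 2.** *The following estimates hold uniformly in $y$. Part (i) needs only (a).*

*(i) $T^\zeta$ is at Kolmogorov distance $o(1)$ from $\mathcal N(\zeta\delta+b^\zeta,1)$.*

*(ii) $\|(\Psi^\zeta)^\circ-a\,\varphi(y-\zeta\delta-b^\zeta)W\|=o(n^{-1/2})$.*

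*(iii) If $|\delta|\le1$, then*
$$\mathbb Eg(T^+)-\mathbb Eg(T^-)=2\delta\,\varphi(y-b^+)+O(\delta^2+u+\Lambda^2/n)+o(|\delta|+\nu).$$

*(iv) $\|(\Psi^+-\Psi^-)^\circ\|\le Cn^{-1/2}\big(|\delta|+\nu+u+\Lambda^2/n\big)$.*

*Proof.* (i) By (4), the mean is $\zeta\delta+b^\zeta+o(1)$. Condition (a) gives $\sum_j\|e_j^\zeta\|=O(\sqrt n)$. Therefore the $e_j^\zeta$ contribute $O(\sqrt n\|W^2\|)=O(1/\Lambda)$ to the sum of second moments. They contribute $O(\sqrt n\|W^3\|)=O(\Lambda^{-2})$ to the sum of third absolute moments. These two sums are thus $1+o(1)$ and $O(1/\Lambda)$. The squared means add up to $O(\Lambda^2/n)$. The Berry–Esseen theorem gives (i).

(ii) We only use that $T=T^\zeta$ is rich and within $o(1)$ of some $\mathcal N(\beta,1)$. Fix $\varrho>0$ and let $g_\varrho(t)=\Phi((t-y)/\varrho)$.

The function $(g-g_\varrho)^2$ has bounded variation and integral $O(\varrho)$. By Lemma 1, replacing $g$ by $g_\varrho$ changes $\Psi^\circ$ by at most $(C\sqrt\varrho+o(1))n^{-1/2}$. Taylor's formula gives
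$$\mathbb Eg_\varrho(T+aW(x))=\mathbb Eg_\varrho(T)+aW(x)\,\mathbb Eg_\varrho'(T)+O(W(x)^2/\varrho^2).$$
Here $\mathbb Eg_\varrho'(T)=\varphi(y-\beta)+O(\varrho)+o(1)$ and $\|W^2\|=o(n^{-1/2})$. Let $n\to\infty$, and then $\varrho\to0$.

(iii) Set aside $\lfloor cn/2\rfloor$ indices of each of the four kinds in (b). Their sum is rich and has the same law under both hypotheses. Their $z_j$ add up to zero within each value of $\sigma_j$.

Give every remaining index the density $p_j^t=(1-t)p_j^-+tp_j^+$, and call the total $T^t$. Its mean is $b^++O(|\delta|+u)+o(1)$. The proofs of (i) and (ii) apply to $T^t$, also after deleting a bounded number of terms.

Summing over the remaining indices, put $A_s=\sum_{j:\sigma_j=s}(p_j^+-p_j^-)$. These functions are centred, and (4) gives
$$\|A_s\|\le C\sqrt n(|\delta|+\nu+u),\qquad\sum_ss\langle A_s,W\rangle=2\delta+O(u).\tag{5}$$

Let $\psi_j(x)=\mathbb Eg(T^t_{-j}+\sigma_jW(x))$, where the subscript $-j$ deletes term $j$. Then
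$$\frac d{dt}\mathbb Eg(T^t)=\sum_j\langle p_j^+-p_j^-,\psi_j\rangle.$$
For each $s$, choose a remaining index $j_s$ with $\sigma_{j_s}=s$ and $e_{j_s}^\pm=0$. If $j\ne j_s$ and $\sigma_j=s$, then
$$\psi_j(x)-\psi_{j_s}(x)=\int\mathbb Eg\big(T^t_{-j,-j_s}+sW(x)+sW(x')\big)\,(p^t_{j_s}-p_j^t)(x')\,df(x').$$
Both $p_j^+-p_j^-$ and $p_{j_s}^t-p_j^t$ are centred. Lemma 1 with $\ell=2$ therefore yields
$$|\langle p_j^+-p_j^-,\psi_j-\psi_{j_s}\rangle|\le\frac Cn\big(\|r\|+\|e_j^+\|+\|e_j^-\|\big)^2.\tag{6}$$
Summing over $j$,
$$\frac d{dt}\mathbb Eg(T^t)=\sum_s\langle A_s,\psi_{j_s}^\circ\rangle+O(\Lambda^2/n).$$
Apply (ii) to $\psi_{j_s}$, use (5), and integrate over $t\in[0,1]$.

(iv) Repeat this interpolation with an additional free term $aW(x'')$ inside $g$. Centre in $x''$ and take the $L^2(f)$ norm in $x''$. Lemma 1 with $\ell=3$ replaces the factor $1/n$ in (6) by $n^{-3/2}$. Lemma 1 with $\ell=2$ bounds the main term by $C\sum_s\|A_s\|/n$. Now use (5). ∎

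## B The first sweep: proof of Theorem 1

### B.1 Conditional law of the unrevealed edges

The nodes are exchangeable, so we may visit them in a uniformly random order. The *type* of node $i$ is $\tau=(\zeta,a)=(z_i,\sigma_i^0)$.

Let $\mathcal F_k$ be generated by all the types and by the first $k$ visited nodes: their identities, attributes, new labels, and the edges among them. Let $\pi_\tau$ be the current fraction of unvisited nodes of type $\tau$. Write $J$ for the next node to be visited.

Fix $\varepsilon\in(0,1)$, and consider times $k\le k_\varepsilon=\lfloor(1-\varepsilon)n\rfloor$. We stop all processes if some type has fewer than $\varepsilon n/8$ unvisited nodes. Whp this does not happen.

For a visited node $j$, its *row* consists of its edges to the unvisited nodes. Fix all the information in $\mathcal F_k$ except the new labels. Prescribing these labels then imposes one event $\mathcal E_j$ on each row. This event says that $\sum_{i\text{ unvisited}}W(X_{ji})\sigma_i^0$ lies in a specified half-line.

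Consequently, given $\mathcal F_k$, the rows are independent, and row $j$ has its original product law conditioned on $\mathcal E_j$. The edges among unvisited nodes and the attributes of those nodes keep their laws given the types.

For an unvisited node $i$ of type $\tau=(\zeta,a)$, write the conditional density of $X_{ji}$ as $1+\zeta z_jr+e^k_{j,\tau}$. By symmetry, it depends on $i$ only through $\tau$. Put
$$Q^k_{s,\tau}=\sum_{j\text{ visited}:\ \sigma_j=s}e^k_{j,\tau}.$$
For $J$ of type $\tau'=(\zeta',a')$ and another unvisited node $i$ of type $\tau$, let
$$G_{\tau',\tau}(x)=\mathbb P(\text{the new label of }J\text{ is }+1\mid\mathcal F_k,\ J,\ X_{Ji}=x).$$

**Lemma 3.** *We have $Q^k_{s,\tau}=M^k_{s,\tau}+\sum_{l<k}d^l_{s,\tau}$, where $M_{s,\tau}$ is an $L^2(f)$-valued martingale and*
$$d^k_{s,\tau}=s\sum_{\tau'}\pi_{\tau'}\,(1+\zeta\zeta'r)\big(G^\circ_{\tau',\tau}-\zeta\zeta'\langle r,G^\circ_{\tau',\tau}\rangle\big).\tag{7}$$
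*Moreover, $\max_k\sum_j\|e^k_{j,\tau}\|^2$ and $\max_k\|M^k_{s,\tau}\|$ are $O_{\mathbb P}(1)$.*

*Proof.* Let $q_j$ be the probability of $\mathcal E_j$ under the product law of the row. Let $q_j(x)$ be this probability given $X_{ji}=x$. Then
$$e^k_{j,\tau}(x)=(1+\zeta z_jr(x))\,\frac{q_j(x)-q_j}{q_j}.$$
If $n_\tau$ unvisited nodes have type $\tau$, orthogonality of the first Hoeffding components gives $n_\tau\operatorname{Var}_{f_{\zeta z_j}}q_j(\cdot)\le q_j$. Hence $\|e^k_{j,\tau}\|^2\le2/(n_\tau q_j)$.

The number $q_j$ is the conditional probability of the realised label of $j$, given its other inputs. That label has two possible values, so $\mathbb E[1/q_j]\le2$. Thus
$$\mathbb E\|e^k_{j,\tau}\|^2=O(1/n).\tag{8}$$

By the tower property, $e^k_{j,\tau}$ is a martingale once $j$ has been visited. Given $(\mathcal F_k,J)$, its next increment is centred and is a function of $X_{jJ}$ alone. The increments of different rows are therefore orthogonal. By (8), their accumulated sum has second moment $O(1)$.

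Each step also adds the new term $1(\sigma_J=s)e^{k+1}_{J,\tau}$. The conditional density of $X_{Ji}$, jointly with $\sigma_J=+1$, is $(1+\zeta\zeta'r)G_{\tau',\tau}$. Subtracting $(1+\zeta\zeta'r)\,\mathbb P(\sigma_J=+1\mid\mathcal F_k,J)$ and averaging over $J$ gives (7) for $s=+1$. For $s=-1$, replace $G$ by $1-G$.

By (8), the centred new terms also form a martingale with second moment $O(1)$. Finally, $\sum_j\|e^k_{j,\tau}\|^2$ is a submartingale with mean $O(1)$. Doob's inequality ends the proof. ∎

### B.2 Drift estimates

Let $m_k$ be the overlap after $k$ updates, and $\delta_k=\Lambda m_k$. For a constant $R$, consider the bounds
$$\begin{gathered}\eta/R\le|m_0|\le R\eta,\qquad\Big|\sum_iz_i\Big|\le R\sqrt n,\qquad|\pi_\tau-\tfrac14|\le R\eta,\\ \sum_j\|e^k_{j,\tau}\|^2\le R,\qquad\|M^k_{s,\tau}\|\le R.\end{gathered}$$
Types are independent, with probabilities $(1+\zeta a\mu)/4$. By the central limit theorem, Kolmogorov's inequality and Lemma 3, these bounds hold up to time $k_\varepsilon$ with probability arbitrarily close to 1, for large $R$ and $n$. We stop at their first failure. From now on, constants may depend on $\varepsilon$ and $R$.

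Define
$$b_{k,\tau}=\langle W,Q^k_{+,\tau}-Q^k_{-,\tau}\rangle,\qquad u_k=n^{-1/2}\max_{s,a}\|Q^k_{s,(+,a)}-Q^k_{s,(-,a)}\|.$$
Let $b_0=0$ and
$$b_{k+1}=b_k+\frac{\varphi(b_k+\delta_k)+\varphi(b_k-\delta_k)}n,$$
so that $0\le b_k\le1$. Finally, put $F_k=n\,\mathbb E[m_{k+1}-m_k\mid\mathcal F_k]$.

**Lemma 4.** *Uniformly before stopping,*
$$F_k=\Phi(\delta_k+b_k)+\Phi(\delta_k-b_k)-1+o(1),\tag{9}$$
$$F_k=2\varphi(b_k)\delta_k+O(\delta_k^2+u_k)+o(|\delta_k|+\Lambda\eta)\quad\text{if }|\delta_k|\le1,\tag{10}$$
$$u_k\le\frac C{\sqrt n}+\frac Cn\sum_{l<k}\big(|\delta_l|+\Lambda\eta+u_l\big).\tag{11}$$

*Proof.* We first check that Lemma 2 applies. Fix $a'$ and two unvisited nodes $J_\pm$ of types $(\pm,a')$. Given $\mathcal F_k$, their network scores have the form $T^\pm$ of Section A.2.

The edge $J_+J_-$ has density $1-r$ under both hypotheses, and is absorbed into a term $e$ of norm $O(\|r\|)$. This adjustment, and the deletion of one further node when we study $G_{\tau',\tau}$, change $\delta,\nu,u,b^\pm$ by $O(\Lambda/n)$. Note also that
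$$\nu=O(\Lambda\eta),\qquad\Lambda^2/n=o(\Lambda\eta).$$

Given its type, the attribute score of $J$ is independent of its network score. By (2), it tends to zero in probability, and its laws for the types $(\pm,a')$ are $O(\mu)$ apart in total variation. Giving it a common law for the two types changes probabilities by $O(\mu)$. By Lemma 1, it changes $G^\circ$ by $O(\mu/\sqrt n)$. We can then apply Lemma 2 with $y=-V(Y_J)$ and average. In the variant of Remark 1, simply take $y=0$.

*The reaction term.* Lemma 2(ii) gives
$$G^\circ_{\tau',\tau}=a\,\varphi(\zeta'\delta_k+b_{k,\tau'})W+o(n^{-1/2}).$$
By (4) and (7), $n$ times the drift of $b_{k,\tau}$ equals
$$\frac a2\sum_{\tau'}\varphi(\zeta'\delta_k+b_{k,\tau'})\big(1+\zeta\zeta'n\langle W^2,r\rangle\big)+o(1).$$
Here $n\langle W^2,r\rangle$ is bounded. If $b_{k,\tau'}$ is replaced by $a'b_k$, the terms containing this factor cancel, because $\varphi$ is even. What remains is $an(b_{k+1}-b_k)$. The martingale part of $b_{k,\tau}$ is $O(n^{-1/2})$. Since $\varphi$ is Lipschitz, Grönwall's inequality gives
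$$b_{k,(\zeta,a)}=ab_k+o(1).\tag{12}$$

*The overlap.* Let $P_\tau$ be the conditional probability that a node of type $\tau$, if visited next, receives the label $+1$. The increment of $nm_k$ is $z_J(\sigma_J-\sigma_J^0)$, so
$$F_k=\tfrac12\sum_a\big(P_{(+,a)}-P_{(-,a)}\big)+O(\eta).$$
Together with (12), parts (i) and (iii) of Lemma 2 give (9) and (10).

*The asymmetry.* The functions $G_{\tau',(+,a)}$ and $G_{\tau',(-,a)}$ are integrals of one function of two variables, against $f_+$ and $f_-$ in some order. By Lemma 1, their centred versions differ by $O(\|r\|/n)$. Write $G^\circ_{\tau'}$ for the first of them. Then (7) gives
$$d^k_{s,(+,a)}-d^k_{s,(-,a)}=2s\Big(r\sum_{\tau'}\pi_{\tau'}\zeta'G^\circ_{\tau'}\Big)^\circ+O(\Lambda n^{-3/2}).$$
Now use $|r|\le1$, $\pi_{\tau'}=1/4+O(\eta)$, Lemma 1 and Lemma 2(iv). The norm of this difference is at most $Cn^{-1/2}(|\delta_k|+\Lambda\eta+u_k)$. Summing over time and adding the martingale parts proves (11). ∎

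### B.3 Growth of the overlap

Let $\varsigma$ be the sign of $m_0$, and put $x_k=\varsigma\delta_k$. Thus $x_0\asymp\Lambda\eta$. Fix a small constant $\delta_*>0$. Let $k_1$ be the first time at which $|\delta_k|\ge\delta_*$, or $k_\varepsilon$ if there is none.

**(i) Exponential growth.** Let $k_2$ be the first time at which $x_k<x_0/2$ or $u_k>x_k/\sqrt\Lambda$. For $k<k_1\wedge k_2$, estimate (10) gives
$$\mathbb E[x_{k+1}\mid\mathcal F_k]=\Big(1+\frac{\Lambda\chi_k}n\Big)x_k,\qquad\chi_k=2\varphi(b_k)+O(\delta_*)+o(1)\ge\tfrac14.$$
Set $\Pi_k=\prod_{l<k}(1+\Lambda\chi_l/n)$. The stopped process $x_k/\Pi_k$ is a martingale. Since $|x_{k+1}-x_k|\le2\Lambda/n$, its total conditional variance is at most
$$\frac{4\Lambda^2}{n^2}\sum_{l\ge1}\Big(1+\frac\Lambda{4n}\Big)^{-2l}=O(\Lambda/n)=O(x_0^2/\Lambda).$$
By Doob's inequality, whp
$$x_k=(1+o(1))\,x_0\Pi_k\quad\text{for all }k\le k_1\wedge k_2.\tag{13}$$
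It follows that $n^{-1}\sum_{l<k}x_l=O(x_k/\Lambda)$. Since $\Lambda\eta=O(x_l)$, estimate (11) and Grönwall's inequality give $u_k=O(x_k/\Lambda)$. Neither condition defining $k_2$ can therefore hold at time $k_1\wedge k_2$. Hence (13) holds up to $k_1$.

**(ii) The take-off time.** The function $b=S^{-1}$ solves $b'=2\varphi(b)$ with $b(0)=0$. For $k\le k_1$, the recursion for $b_k$ gives $b_k=b(k/n)+O(\delta_*)+o(1)$. By (13),
$$\Lambda^{-1}\log(x_k/x_0)=b(k/n)+O(\delta_*)+o(1).$$
On the other hand, $\Lambda^{-1}\log(\delta_*/x_0)\to\theta$. Therefore
$$k_1/n=\min\{S(\theta),1-\varepsilon\}+O(\delta_*)+o(1).\tag{14}$$
This includes the case $k_1=0$, which for large $n$ is possible only if $\theta=0$. In all cases, $m_{k_1}=o(1)$.

**(iii) Saturation.** Suppose that $k_1<k_\varepsilon$. By (9), $\varsigma F_k\ge c\delta_*$ whenever $x_k\ge\delta_*/2$. The martingale part of $x_k$ is uniformly $O_{\mathbb P}(\Lambda/\sqrt n)=o_{\mathbb P}(1)$. Hence, whp, for all $k_1\le k\le k_\varepsilon$,
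$$x_k\ge\delta_*/2+c\delta_*\Lambda(k-k_1)/n.$$
By (9) again, $\varsigma F_k=1-o(1)$ once $k-k_1\ge n/\sqrt\Lambda$. Consequently
$$\varsigma m_{k_\varepsilon}=(k_\varepsilon-k_1)/n+o_{\mathbb P}(1).$$
This identity also holds when $k_1=k_\varepsilon$.

The remaining updates change the overlap by at most $2\varepsilon+o(1)$. Insert (14) and let $n\to\infty$, then $\delta_*\to0$, $R\to\infty$ and $\varepsilon\to0$. We obtain
$$\varsigma\,m(\sigma^1)\to\max\{0,1-S(\theta)\}\quad\text{in probability},\tag{15}$$
which proves Theorem 1. ∎

## C From constant overlap to exact recovery: proof of Theorem 2

**Proposition 1.** *Suppose that Assumption 1 holds, and fix $c_0>0$. There is $\varepsilon_n\to0$ such that whp the following holds simultaneously for all starting labellings of overlap at least $c_0$.*

*(i) At the end of every sweep, at most $\varepsilon_nn$ labels differ from $z$.*

*(ii) If $\liminf nI/\log n>1$, every sweep after the first at least halves the number of errors.*

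*Proof.* Condition on $z$, which we may assume satisfies $\sum_iz_i=o(n)$. Write
$$w(X_{ij})-\kappa=z_iz_j\langle w,r\rangle+o(D)+\xi_{ij},$$
where the $\xi_{ij}$ are independent and centred. For every fixed $T$, Assumption 1 gives
$$\log\mathbb Ee^{t\xi_{ij}}\le C_Tt^2D\qquad(|t|\le T).\tag{16}$$

(i) Apply (16) with $t=(nD)^{-1/2}$, and take a union bound over $x,y\in\{\pm1\}^n$. Whp, for all these vectors,
$$\Big|\sum_{j<i}\xi_{ij}x_iy_j\Big|\le Cn\sqrt{nD}.$$
In a sweep from $\sigma$ to $\sigma'$, the noise at node $i$ is
$$\Xi_i=\sum_{j<i}\xi_{ij}\sigma'_j+\sum_{j>i}\xi_{ij}\sigma_j.$$
Taking $x_i=\operatorname{sign}\Xi_i$ gives $\sum_i|\Xi_i|\le2Cn\sqrt{nD}$. Thus only $o(n)$ nodes have $|\Xi_i|>(nD)^{3/4}$.

Since $\mathbb P(z_iv(Y_i)<-x)\le e^{-x}$, whp only $o(n)$ nodes have $z_iv(Y_i)<-(nD)^{3/4}$. Let $\varepsilon_nn$ bound the number of exceptional nodes of both kinds.

While the overlap is at least $c_0/2$, the signal in (1) is of order $nD$, so every other node is assigned correctly. The overlap therefore cannot fall by more than $2\varepsilon_n$ during the sweep. At its end, only exceptional nodes are wrong. The same argument applies to every later sweep.

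(ii) Put $H=\max\{nD,\log n\}$, so that $nI\ge H/2$. Apply Chernoff's bound with parameter $t$ when $z_i=1$ and $1-t$ when $z_i=-1$, and optimise over $t$. For $x\ge0$ this gives
$$\mathbb P\Big(z_i\Big[\sum_{j\ne i}w(X_{ij})z_j+v(Y_i)\Big]\le x\Big)\le e^{x-(1-o(1))nI}.$$
For $x=2cH$ and a small constant $c>0$, the right side is $o(1/n)$. Also $\kappa\sum_{j\neq i}z_j=o(H)$. Thus whp every node has margin at least $cH$ in (1) when the other labels are correct.

Let $E$ and $E'$ be the error sets before and after a sweep. When node $i$ is updated, the other wrong nodes form the set
$$E_i=\{j\in E':j<i\}\cup\{j\in E:j>i\}.$$
Each $i\in E'$ must have lost its whole margin. With $k=|E'|$, this implies
$$\sum_{i\in E'}\sum_{j\in E_i}z_iz_j\big(w(X_{ij})-\kappa\big)\ge cHk/2.\tag{17}$$

Fix sets with $1\le k\le\varepsilon_nn$ and $|E|<2k$. The sum has at most $3k^2$ terms, and each edge appears at most twice. Moreover, $k^2D\le\varepsilon_nHk$. By (16), for a sufficiently large constant $t$, the probability of (17) is at most
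$$\exp\big(-tcHk/2+C_tk^2D\big)\le n^{-5k}.$$
There are at most $n^k(n+1)^{2k}$ such pairs of sets. A union bound shows that whp none satisfies (17). Together with (i), this gives $|E'|\le|E|/2$. ∎

When (1) contains no attribute term, the updates commute with a global change of sign. The proposition then also holds with $-z$ in place of $z$.

*Proof of Theorem 2.* It suffices to consider subsequences along which $\mu$ and $\Lambda^{-1}\log(1/\eta)$ converge.

If $\lim\mu>0$, the initial overlap is whp bounded below, and Proposition 1 applies directly.

Otherwise, (3) and (15) show that $\varsigma m(\sigma^1)$ is whp bounded below. If $\mu\sqrt n\to\infty$, then $\varsigma=1$ whp. If (1) has no attribute term, the sign is irrelevant. Proposition 1 therefore applies from the second sweep on, and gives both statements. ∎

## D The warm-up: proof of Theorem 3

Without attributes, symmetry and concavity in $t$ give $I=D/2$. Hence $\Lambda^2\gtrsim\log n$, and $\Lambda_N=\Lambda\sqrt{N/n}\to\infty$. After rescaling $W$, the estimates (4) hold with $(N,\Lambda_N)$ in place of $(n,\Lambda)$.

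The walk uses each unordered pair of batches once. Given $z$ and the previous steps, the edges read at the next step thus have their original product law. The new labels are conditionally independent, and Lemma 2 can be used with all $e_j^\pm=0$.

Let $m_t$ be the overlap on the batch relabelled at step $t$, and $\bar z_t$ the mean of $z$ on that batch. Step 0 refers to the initial labels of batch 0. Let $P_\pm$ be the conditional probability of the label $+1$ at step $t+1$, for a node of block $\pm1$. Then
$$m_{t+1}=P_+-P_-+\bar z_{t+1}(P_++P_--1)+\omega_{t+1},\tag{18}$$
where $\omega_{t+1}$ is an average of $N$ bounded, conditionally independent, centred variables.

We use the central limit theorem and the Chebyshev and Hoeffding inequalities. For large $R$ and $n$, the following hold for all $t$ with probability arbitrarily close to 1:

- $|m_0|\ge1/(R\sqrt N)$;
- $|\bar z_t|$ and $|\omega_t|$ are at most $\min\{R2^tN^{-1/2},N^{-1/4}\}$;
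- within each block of the relabelled batch, the label frequencies are within $N^{-1/4}$ of their conditional means.

Fix a small constant $\delta_*>0$. We claim that, as long as $\Lambda_N|m_t|\le\delta_*$, we have $|m_t|\ge2^t/(R\sqrt N)$ and each of the four pairs $(z_j,\sigma_j)$ occurs at least $N/10$ times in the batch. This holds at $t=0$.

Suppose that it holds at step $t$. By Lemma 2(i), $P_\pm$ are close to $1/2$, which preserves the frequency bound. Also $\nu\le R^2\Lambda_N|m_t|$ and $\Lambda_N^2/N=o(\Lambda_N|m_t|)$. Lemma 2(iii) therefore gives $|P_+-P_-|\ge\Lambda_N|m_t|/2$. By (18),
$$|m_{t+1}|\ge(\Lambda_N/2-4R^2)|m_t|\ge2|m_t|,$$
which proves the claim.

Thus $\Lambda_N|m_t|>\delta_*$ for some $t\le\log n$. At every step, Lemma 2(i) and (18) give
$$m_{t+1}=2\Phi(\Lambda_Nm_t)-1+o(1).$$
Two steps later, and at all subsequent steps, $|m_t|=1-o(1)$ with a constant sign.

The last $L$ steps begin after $L(L-3)/2\ge4\log n$ steps. They visit every batch, because $L$ is prime. Fewer than $L$ nodes belong to no batch, so the warm-up ends with absolute overlap $1-o(1)$. Proposition 1 allows the starting labelling to depend on the data, and completes the proof. ∎
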